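\documentclass[aps,prl,reprint,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\renewcommand\vec{\boldsymbol}

\begin{document}

\title{Latent width of scrambled quantum states in a typical product basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A nonlinear decoder can produce a Schmidt rank exponential in its latent width. We show that scrambled states can gain nothing comparable from this. Split any pure state into two sets of $n$ qubits, and let $\eta$ be the mean $\chi^2$ distance from uniform of the outcomes on one side in a random product basis. In most product bases, reaching any fixed fidelity requires $\Omega(\min\{n,1/\eta\})$ latent bits with an arbitrary decoder, and latent width $\Omega(\min\{n,1/\eta\}/\log 2p)$ with a decoder of degree $p$. The first bound is optimal up to constants, and so is the second for $p\ge n^2$. Typical one-dimensional random circuits of depth $\lceil 9\ln n\rceil$ therefore need $\Omega(n)$ latent bits, although their entanglement is $O(\log n)$. If messages may cross the cut in any number of rounds, $\Omega(n^{1/9})$ bits are still needed in most product bases, for every state whose mean collision probability is within a factor $1+O(1/n)$ of the Haar value.
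\end{abstract}

\maketitle

\paragraph*{\textbf{Introduction.}}
The cost of a matrix-product state across a cut is its Schmidt rank $R$. Neural wavefunctions~\cite{CT} can do much better, since small networks represent some states with volume-law entanglement~\cite{Deng}. Wang, Paul and Fu~\cite{WPF} quantified this advantage. They showed that two encoders of latent width $K$, followed by a decoder of degree $p$, can generate Schmidt rank $\binom{K+p}{p}$. For a given target on $n+n$ qubits, their theorem places the required value of this binomial between $R$ and $2^n$. At the lower end, a network pays only for the logarithm of the Schmidt rank. At the upper end, it has to retain its whole input. Which end describes the states produced by scrambling?

Lower bounds based on entanglement~\cite{WPF,Paul} or classical mutual information~\cite{Lu} cannot decide this, because both quantities are at most $\log R$. Finer information lies in the states of one side conditioned on measurements of the other~\cite{Yang}. Qian and Wang~\cite{QW} bounded the memory of exact autoregressive representations by the entropy of these conditional states. They also constructed a family in which this entropy is exponential in the entanglement, with a gap that survives approximation. The conditional states are the projected ensemble of deep thermalization~\cite{Cotler,HoChoi,Mok}, whose entropy has been interpreted as a storage cost~\cite{Mark}. Rigorous control of that ensemble has mostly relied on high-order designs or solvable dynamics.

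In this work we prove a lower bound for every state in terms of one second moment of its Born probabilities. It holds in a typical product basis, at any fixed fidelity, and is optimal up to constants. It can be exponentially larger than the entanglement entropy, and it puts random circuits of logarithmic depth at the upper end of the range in Ref.~\cite{WPF}, up to a constant in the exponent. We then prove a weaker, polynomial bound for networks that exchange information across the cut many times.

\paragraph*{\textbf{Approximate encoding.}}
Let $f(x,y)$ be a normalized wavefunction, where $x,y\in\{0,1\}^n$ are the configurations of $A$ and $B$ and $n\ge2$. Following Ref.~\cite{WPF}, we approximate it by
\begin{equation}
\tilde f(x,y)=g\bigl(\vec\phi_A(x),\vec\phi_B(y)\bigr).
\label{eq:enc}
\end{equation}
The encoders are arbitrary maps into $\C^K$, and $g$ is a polynomial of total degree at most $p$ in each argument. Let $K_{\min}(\epsilon)$ be the least $K\ge1$ for which the fidelity $|\ip{\tilde f}{f}|^2/\|\tilde f\|^2$ can reach $1-\epsilon$. We write
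\begin{equation}
K_p(M)=\min\Bigl\{K\ge1:\tbinom{K+p}{p}\ge M\Bigr\}.
\end{equation}
By Ref.~\cite{WPF}, every $M\times M$ matrix has an exact representation of width $K_p(M)$.

We also allow an arbitrary decoder when the latent variable of $A$ takes at most $M$ values. The wavefunction is then a lookup table $a(x)c_{i(x)}(y)$ with $i(x)\in\{1,\dots,M\}$, where we grant the prefactor $a(x)$ for free. In terms of the rows $f_x=f(x,\cdot)$, the best fidelity of such a table is
\begin{equation}
F_A(M)=\max_{\|c_1\|=\dots=\|c_M\|=1}\ \sum_x\max_i|\ip{c_i}{f_x}|^2 .
\label{eq:FA}
\end{equation}
We speak of $b$ \emph{latent bits} when $M\le2^b$, and always take $b\ge1$. Define $F_B$ in the same way from the columns, and let
\begin{equation}
Q_\epsilon=\min\{M:\ F_A(M),F_B(M)\ge1-\epsilon\}.
\end{equation}
There are two obvious tables. One lists every row. The other is a $\sqrt\epsilon$-net of the unit sphere in the $R$-dimensional Schmidt space. They give
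\begin{equation}
\log Q_\epsilon\le\min\{n,\ R\log(9/\epsilon)\}.
\label{eq:trivial}
\end{equation}
Throughout, $\log$ has base two and $C$ denotes an absolute constant that may change from line to line.

All these quantities depend on the basis. A \emph{random product basis} replaces $f$ by $f^V=Vf$, where $V$ is a product of independent Haar-random elements of $SU(2)$, one for each qubit.

\paragraph*{\textbf{Stabilizer example.}}
Let $n$ be a power of two. Take $\log n$ Bell pairs across the cut, put the other qubits in $|0\rangle$, and apply a uniformly random Clifford unitary to $A$. The Schmidt rank is $R=n$. In the computational basis, any two rows of a stabilizer state are parallel or orthogonal, and likewise for columns. Thus $Q_\epsilon\le n$, and Theorem~\ref{thm:table} below gives $K_{\min}(\epsilon)\le2$ at $p=n^2$.

In a typical product basis, Corollary~\ref{cor:clifford} gives instead
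\begin{equation}
K_{\min}(\epsilon)=\Theta(n/\log n)
\end{equation}
at the same degree. Up to a constant, no state of $2n$ qubits needs more. Single-qubit rotations have left the Schmidt spectrum unchanged and removed the exponential advantage.

\paragraph*{\textbf{Polynomial decoders.}}
We first show that polynomial decoders and lookup tables have nearly the same power, although the former use latent variables of unlimited precision.

\begin{theorem}\label{thm:table}
For every state, every $p\ge1$, and all $\epsilon,\delta>0$ with $\epsilon+\delta<1$,
\begin{equation}
\frac{\log Q_{\epsilon+\delta}}{2\log(11p/\delta^2)}\le K_{\min}(\epsilon)\le K_p(Q_{\epsilon/2})+1 .
\label{eq:table}
\end{equation}
For $p\ge n^2$, the right side is at most $2+2\log Q_{\epsilon/2}/\log p$.
\end{theorem}

For $p\ge n^2$ and fixed accuracy, the latent width of every state is therefore $\log Q/\log p$, up to a constant factor, an additive constant and a change of accuracy.

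\begin{proof}
For the lower bound we adapt Alon's tensor-power rank argument~\cite{Alon}. Let $\tilde f$ have the form~\eqref{eq:enc} and fidelity at least $1-\epsilon$. Let $e_x$ be its nonzero rows, normalized. Among them choose a maximal family $c_1,\dots,c_M$ with $|\ip{c_i}{c_j}|^2<1-\delta^2$ for $i\ne j$. The projector onto each $e_x$ is within operator distance $\delta$ of the projector onto some $c_i$. By Cauchy--Schwarz,
\begin{equation}
1-\epsilon\le\sum_x|\ip{e_x}{f_x}|^2\le F_A(M)+\delta .
\end{equation}

It remains to bound $M$, and we may assume $M\ge2$. Each $c_i$ is a multiple of a value of the polynomial map $\vec u\mapsto(g(\vec u,\vec\phi_B(y)))_y$. Hence the vectors $c_i^{\otimes k}$ span at most $\binom{K+pk}{K}$ dimensions. For $k=\lceil\delta^{-2}\ln M\rceil$, their Gram matrix $H$ has $\tr H=M$ and $\tr H^2\le M+M^2e^{-k\delta^2}\le2M$. Its rank is at least $(\tr H)^2/\tr H^2$, so
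\begin{equation}
M/2\le\tbinom{K+pk}{K}\le[e(1+pk/K)]^K .
\end{equation}
With $\mu=(\ln M)/K$ this gives
\begin{equation}
e^\mu\le\frac{2ep}{\delta^2}(2+\mu)\le\frac{11p}{\delta^2}\,e^{\mu/2},
\end{equation}
and so $M\le(11p/\delta^2)^{2K}$. The same argument applies to the columns.

For the upper bound, put $M=Q_{\epsilon/2}$ and take an optimal table $a(x)c_{i(x)}(y)$. Let $\Pi_A$ project onto the span of the $M$ vectors $a(x)\mathbf 1[i(x)=i]$. Then $\|\Pi_Af\|^2\ge1-\epsilon/2$. Construct $\Pi_B$ likewise. The two projectors commute, so $\Pi_A\Pi_Bf$ has fidelity at least $1-\epsilon$. This vector has the form $a(x)a'(y)\Gamma_{i(x),j(y)}$ for an $M\times M$ matrix $\Gamma$. Write $\Gamma_{ij}=g(\vec u_i,\vec v_j)$ with width $K_p(M)$. The decoder $u_0^pv_0^p\,g(\vec u/u_0,\vec v/v_0)$ is a polynomial of degree $p$ in each argument. It reproduces $\Pi_A\Pi_Bf$ from the encoders $a(x)^{1/p}(1,\vec u_{i(x)})$ and $a'(y)^{1/p}(1,\vec v_{j(y)})$.

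Finally, if $K\le n$ and $p\ge n^2$, then $\binom{K+p}{p}\ge(1+p/K)^K\ge(1+\sqrt p)^K$. Since $M\le2^n$, this gives $K_p(M)\le1+2\log M/\log p$.
\end{proof}

\paragraph*{\textbf{Scrambled states.}}
Let $P_V(x)=\|f^V_x\|^2$ be the Born distribution on $A$, and define
\begin{equation}
\eta=\E_V\,2^n\sum_xP_V(x)^2-1 .
\label{eq:eta}
\end{equation}
This is the mean $\chi^2$ distance of $P_V$ from the uniform distribution. It is small when local measurements see $A$ as nearly maximally mixed, which can happen even if its reduced state $\rho_A$ has low rank. Our main result is the following.

\begin{theorem}\label{thm:main}
For every state in a random product basis, every $b\ge1$ and every $M\le2^b$,
\begin{equation}
\E_V\,F_A(M)\le C\,\bigl[b\,(\eta+1/n)\bigr]^{1/4}.
\label{eq:main}
\end{equation}
Consequently, for $\epsilon,\gamma\in(0,1)$ there is $c=c(\epsilon,\gamma)>0$ such that the following holds with probability at least $1-\gamma$ over $V$. Fidelity $1-\epsilon$ requires at least $c\min\{n,1/\eta\}$ latent bits, and for every $p\ge1$,
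\begin{equation}
K_{\min}(\epsilon)\ge c\,\frac{\min\{n,1/\eta\}}{\log 2p}.
\label{eq:Kmain}
\end{equation}
\end{theorem}

The network is chosen after the basis. By Jensen's inequality the theorem also holds for a random state, with $\eta$ replaced by its mean and the probability taken over both the state and $V$.

To deduce the second part from Eq.~\eqref{eq:main}, set $\delta=(1-\epsilon)/2$ and $b=(\gamma\delta/C)^4/(\eta+1/n)$. If $b<1$ there is nothing to prove. Otherwise Markov's inequality gives $F_A(\lfloor2^b\rfloor)<\delta$ with probability at least $1-\gamma$. Then $Q_{\epsilon+\delta}>2^b$, and Theorem~\ref{thm:table} applies.

Equation~\eqref{eq:main} is proved in the Supplemental Material. The idea is as follows. Tilting the axis of qubit $j$ mixes the row $f_x$ with the row in which bit $j$ is flipped. The mixing coefficient is a small complex number $\vartheta_j$ if $x_j=0$, and $-\bar\vartheta_j$ if $x_j=1$. When $\eta$ is small, about $\min\{n,1/\eta\}$ of these neighboring rows are close to an orthonormal system. A random tilt therefore writes that many bits of $x$ into the direction of $f_x$, as in a quantum fingerprint~\cite{BCWW}. Apart from errors that can be charged to individual rows, two rows then have a large overlap only with exponentially small probability. Since the tilt leaves the Haar measure unchanged, the same holds in a typical basis.

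\begin{corollary}\label{cor:clifford}
Take any state with $R$ equal nonzero Schmidt coefficients. Apply a uniformly random Clifford unitary to $A$, and use a random product basis. For fixed $\epsilon,\gamma\in(0,1)$, with probability at least $1-\gamma$ and for all $p\ge n^2$,
\begin{equation}
K_{\min}(\epsilon)=\Theta\Bigl(1+\frac{\min\{n,R\}}{\log p}\Bigr).
\end{equation}
The number of latent bits needed is $\Theta(\min\{n,R\})$.
\end{corollary}

\begin{proof}
The quantity $2^n\sum_xP_V(x)^2-1$ is the sum of $\langle P\rangle^2$ over the $2^n-1$ nonidentity diagonal Pauli strings $P$ on $A$. The Clifford group permutes the nonidentity strings transitively up to sign, and its $2$-design property is unaffected by $V$. Each term thus has mean $(2^n\tr\rho_A^2-1)/(4^n-1)$. The mean of $\eta$ is therefore less than $\tr\rho_A^2=1/R$. Theorem~\ref{thm:main} gives the lower bounds. Equations~\eqref{eq:trivial} and~\eqref{eq:table} give the upper bounds.
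\end{proof}

This shows that the threshold $\min\{n,1/\eta\}$ is optimal. For these states, one of the two obvious tables in Eq.~\eqref{eq:trivial} is the best encoding up to a constant factor. The cost is linear in the Schmidt rank until it saturates at the system size.

\paragraph*{\textbf{Repeated exchanges.}}
A deep network may pass information across the cut in every layer. Suppose that the two sides compute arbitrarily, exchange $b$ bits in total, and output one number each, whose product is the amplitude. The inputs that give a particular transcript form a rectangle $X'\times Y'$~\cite{KN}. The wavefunction is therefore a product function on each cell of a partition into at most $2^b$ rectangles. Let $F_\leftrightarrow(M)$ be the best fidelity of such a wavefunction with at most $M$ cells.

Here we use the collision probability of the whole state,
\begin{equation}
Z=\E_V\,4^n\sum_{x,y}|f^V(x,y)|^4,\qquad \zeta=|Z-2| .
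\label{eq:zeta}
\end{equation}
For Haar-random states, the mean of $Z$ tends to $2$.

\begin{theorem}\label{thm:two}
For every state in a random product basis, every $b\ge1$ and every $M\le2^b$,
\begin{equation}
\E_V\,F_\leftrightarrow(M)\le C\,\bigl[b^9(\zeta+1/n)\bigr]^{1/24}.
\end{equation}
\end{theorem}

In most product bases, any fixed fidelity thus requires $\Omega(\min\{n,1/\zeta\}^{1/9})$ bits, regardless of the number of rounds. The task resembles the gap-Hamming problem~\cite{CR}, in which two parties estimate an inner product at the scale of its fluctuations. Here the two vectors are determined by an arbitrary state and need not have independent coordinates. The proof is in the Supplemental Material. We do not claim that the exponent $1/9$ is optimal.

\begin{corollary}\label{cor:circuit}
Apply a brickwork circuit of independent Haar-random two-qubit gates and depth $t\ge9\ln n$ to $|0\cdots0\rangle$ on a ring of $2n$ qubits. Let $A$ and $B$ be the two half rings, and use the computational basis. For fixed $\epsilon,\gamma\in(0,1)$, with probability at least $1-\gamma$, fidelity $1-\epsilon$ requires $\Omega(n)$ latent bits, or latent width $\Omega(n/\log2p)$ at degree $p$, or $\Omega(n^{1/9})$ bits exchanged in any number of rounds.
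\end{corollary}

\begin{proof}
The last layer absorbs $V$, so $f^V$ and $f$ have the same law. Dalzell, Hunter-Jones and Brand\~ao proved for this architecture that $\E Z\le2+Cn(4/5)^t$ once $n(4/5)^t$ is below an absolute constant~\cite{DHB}. For $t\ge9\ln n$ this gives $\E Z\le2+O(1/n)$. Lemma~\ref{lem:wick} shows that every state has $Z\ge2-4/n$ and $\eta\le C(\zeta+1/n)$. Hence $\zeta$ and $\eta$ both have mean $O(1/n)$. Apply Theorems~\ref{thm:main} and~\ref{thm:two} with the inequalities of Jensen and Markov.
\end{proof}

These states have Schmidt rank at most $4^{t+1}$. At $t=\lceil9\ln n\rceil$ and $p=n^2$, the rank bound of Ref.~\cite{WPF} is a constant, while the true width is $\Theta(n/\log n)$. At this depth the bit counts are exponential in $t$, which is consistent with the growth that Lin and Pollmann observed numerically after Hamiltonian quenches~\cite{LP}.

\paragraph*{\textbf{Neural-network implementation.}}
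Suppose that each stored real number has $\beta$ bits. A recurrent autoregressive network with hidden dimension $K$ has $b=K\beta$ latent bits. So does a multilayer perceptron with $K$ units in its first layer, if it stores the contribution of $A$ to each preactivation. Theorem~\ref{thm:main} applies to both, whatever the activations, the weights or the size of the later layers. Convolutional, bidirectional recurrent and message-passing networks fall under Theorem~\ref{thm:two}, with $b$ equal to $\beta$ times the number of values sent across the cut.

These bounds concern the information crossing the cut and never exceed $O(n)$. They do not exclude networks of polynomial size, such as a transformer that stores every token. They also do not cover nonpolynomial decoders at unlimited precision. The restriction to typical bases is necessary, as the stabilizer example shows.

In conclusion, a nearly uniform Born distribution forces a wide latent space in most product bases, even when the entanglement is small. For Clifford-scrambled states with flat spectrum and for random circuits of depth at least $9\ln n$, this determines the number of latent bits up to constants. It remains open whether repeated exchanges can reduce that cost, and whether a similar bound holds for states with a constant local bias, such as states at finite temperature.

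\clearpage
\onecolumngrid

\begin{center}
{\large\bf Supplemental Material:\\[2mm]
Latent width of scrambled quantum states in a typical product basis}
\end{center}

We prove Eq.~\eqref{eq:main} and Theorem~\ref{thm:two}. Both follow from one lemma on overlaps. For a bit string $z$, let $z^j$ be the string with bit $j$ flipped, and $z^{jl}$ the string with bits $j$ and $l$ flipped. For a vector $w$, let $\hat w=w/\|w\|$, with a fixed unit vector used when $w=0$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. For random variables, $\|\cdot\|_k$ is the $L^k$ norm.

We use It\^o calculus and the Burkholder--Davis--Gundy inequality in the following form~\cite{Davis}. If $X$ is a continuous real martingale with $X_0=0$ and quadratic variation $[X]$, then for $k\ge1$,
\begin{equation}
\|X_T\|_{2k}^2\le Ck\,\bigl\|[X]_T\bigr\|_k .
\label{eq:bdg}
\end{equation}

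\begin{lemma}[Overlaps]\label{lem:overlap}
Let $J$ be a set of $m\ge1$ out of $N$ qubits. For $z\in\{0,1\}^N$, let $w_z(V)$ be a vector in a finite-dimensional Hilbert space, continuous in $V\in SU(2)^N$. Assume:
\begin{enumerate}
\item[(i)] $w_z(UV)=\sum_{z'}\langle z|U|z'\rangle\,w_{z'}(V)$ for every product $U$ of elements of $SU(2)$ acting on $J$;
\item[(ii)] $\E\,|\ip{w_{z^i}}{w_{z^j}}-\delta_{ij}|^2\le\theta$ for all $i,j\in J$, where $V$ is Haar random and $z$ is uniform.
\end{enumerate}
Let $\nu$ be the law of a pair $(z,z')$ in which $z$ is uniform and $z'$ is obtained by resampling a fixed set of bits that contains $J$. For $b\ge1$, call a function $h(z,z')\ge0$ admissible if
\begin{equation}
\E_\nu[h\,|\,z]\le1,\qquad \E_\nu[h\,|\,z']\le1,\qquad \E_\nu h^2\le e^b .
\end{equation}
Then, with $q_{zz'}=\ip{\hat w_{z'}}{\hat w_z}$,
\begin{equation}
\E_V\max_{h\ \mathrm{admissible}}\E_\nu\bigl[h\,|q_{zz'}|^2\bigr]\le C\,(m\theta+b/m).
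\label{eq:overlap}
\end{equation}
\end{lemma}

\begin{proof}
The left side is at most $1$, so we may assume $b\le m/16$.

\emph{Step 1: removing close pairs.}
Call a pair close if it agrees on more than $3m/4$ bits of $J$. By Hoeffding's inequality, close pairs have $\nu$-probability at most $e^{-m/8}$. By Cauchy--Schwarz, they contribute at most $e^{b/2-m/16}\le e^{-m/32}\le32/m$ to Eq.~\eqref{eq:overlap}. Let $\mathcal A$ be the compact set of admissible functions that vanish on close pairs, and put
\begin{equation}
\Phi^2=\E_V\max_{h\in\mathcal A}\E_\nu\bigl[h\,|q_{zz'}|^2\bigr]\le1 .
\end{equation}
It suffices to bound $\Phi$. Both $\nu$ and $\mathcal A$ are invariant under $(z,z')\mapsto(z^j,z'^j)$ for each $j\in J$.

\emph{Step 2: moving the basis.}
For $j\in J$, let $W_j$ be independent complex Brownian motions with $dW_j\,d\overline W_j=ds$ and $dW_j\,dW_j=0$. Set $W_{j,0}=W_j$ and $W_{j,1}=-\overline W_j$. Then
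\begin{equation}
dW_{j,\alpha}\,d\overline W_{j',\alpha'}=\delta_{jj'}\delta_{\alpha\alpha'}\,ds .
\label{eq:cov}
\end{equation}
Define $U_j(s)$ by $U_j(0)=1$ and
\begin{equation}
dU_j=\bigl(|0\rangle\langle1|\,dW_{j,0}+|1\rangle\langle0|\,dW_{j,1}-\tfrac12ds\bigr)U_j .
\end{equation}
This is the It\^o form of a Stratonovich equation with traceless anti-Hermitian increments, so $U_j(s)\in SU(2)$. Let $V(0)$ be Haar random and independent of the noise, and put $V(s)=\prod_{j\in J}U_j(s)\,V(0)$. Then $V(s)$ is Haar random at every time. By (i), the vectors $w_z(s)=w_z(V(s))$ obey
\begin{equation}
dw_z=\sum_{j\in J}w_{z^j}\,dW_{j,z_j}-\frac m2\,w_z\,ds .
\label{eq:sde}
\end{equation}

\emph{Step 3: making the noise orthonormal.}
Enlarge the Hilbert space so that its dimension is at least $m$. Let $G$ be the Gram matrix of $(w_{z^j})_{j\in J}$. The polar decomposition of the matrix with these columns gives orthonormal vectors $(o_{z,j})_{j\in J}$, which we choose measurably in $V$, such that
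\begin{equation}
\sum_j\|w_{z^j}-o_{z,j}\|^2=\|G^{1/2}-1\|_F^2\le\|G-1\|_F^2 .
\end{equation}
Put $\Delta=\sqrt{m\theta}$. Assumption (ii) and the inequality $\bigl|\|w\|-1\bigr|\le\bigl|\|w\|^2-1\bigr|$ give
\begin{equation}
\frac1m\sum_j\E\|w_{z^j}-o_{z,j}\|^2\le\Delta^2,\qquad
\E\|w_z-\hat w_z\|^2\le\theta\le\Delta^2 .
\label{eq:frame}
\end{equation}
Define an auxiliary process by $\varphi_z(0)=0$ and
\begin{equation}
d\varphi_z=\sum_{j\in J}o_{z,j}(V(s))\,dW_{j,z_j}-\frac m2\,\varphi_z\,ds .
\end{equation}
Subtract this from Eq.~\eqref{eq:sde} and use the It\^o isometry. For uniform $z$ we obtain $\E\|w_z(T)-\varphi_z(T)\|^2\le e^{-mT}\E\|w_z\|^2+\Delta^2$. Fix $T$ so large that the first term is at most $1/m$. Then
\begin{equation}
\bigl(\E\|\hat w_z(T)-\varphi_z(T)\|^2\bigr)^{1/2}\le2\Delta+m^{-1/2}.
\label{eq:aux}
\end{equation}

\emph{Step 4: decomposing the overlap.}
Choose measurably a function $h\in\mathcal A$ that attains the maximum for $V(T)$. For a function $X$ of the path and the pair, put $\|X\|_h^2=\E\,\E_\nu[h|X|^2]$. Thus $\Phi=\|q(T)\|_h$. If $X$ depends on only one member of the pair, the marginal conditions give $\|X\|_h\le\|X\|_2$. This holds even though $h$ depends on the path, because those conditions hold for every path.

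At time $T$ we have
\begin{equation}
|q_{zz'}|\le|\ip{\varphi_{z'}}{\varphi_z}|+\|\hat w_z-\varphi_z\|+\|\hat w_{z'}-\varphi_{z'}\| .
\end{equation}
Indeed, this is clear if $\varphi_z$ and $\varphi_{z'}$ lie in the unit ball, and projecting them onto that ball increases none of the three terms. It\^o's product rule and Eq.~\eqref{eq:cov} give $\ip{\varphi_{z'}}{\varphi_z}(T)=\mathcal D+\mathcal M$, where
\begin{align}
\mathcal D&=\int_0^Te^{-m(T-s)}\sum_{j\in J:\,z_j=z'_j}\ip{o_{z',j}}{o_{z,j}}\,ds,\\
\mathcal M&=\int_0^Te^{-m(T-s)}\sum_{j\in J}\Bigl(\ip{\varphi_{z'}}{o_{z,j}}\,dW_{j,z_j}+\ip{o_{z',j}}{\varphi_z}\,d\overline W_{j,z'_j}\Bigr).
\end{align}
Only the bits on which $z$ and $z'$ agree contribute to $\mathcal D$. With Eq.~\eqref{eq:aux},
\begin{equation}
\Phi\le\|\mathcal D\|_h+\|\mathcal M\|_h+4\Delta+2m^{-1/2}.
\label{eq:split}
\end{equation}

\emph{Step 5: the drift.}
On the support of $h$, the sum in $\mathcal D$ has at most $3m/4$ terms. By Cauchy--Schwarz,
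\begin{equation}
|\mathcal D|^2\le\frac34\int_0^Tme^{-m(T-s)}\,\frac1m\sum_{j\in J}|\ip{o_{z',j}}{o_{z,j}}|^2\,ds .
\end{equation}
All the vectors involved have unit norm, so
\begin{equation}
|\ip{o_{z',j}}{o_{z,j}}|\le|q_{z^jz'^j}|+\|o_{z,j}-\hat w_{z^j}\|+\|o_{z',j}-\hat w_{z'^j}\| .
\end{equation}
For every path, the function $(z,z')\mapsto h(z^j,z'^j)$ belongs to $\mathcal A$. Since $V(s)$ is Haar random, it follows that $\|q_{z^jz'^j}(s)\|_h\le\Phi$ for all $s$ and $j$. Each of the other two terms depends on one member of the pair. By Eq.~\eqref{eq:frame}, each has root mean square at most $2\Delta$ after averaging over $j$. Minkowski's inequality gives
\begin{equation}
\|\mathcal D\|_h\le\frac{\sqrt3}{2}\,(\Phi+4\Delta).
\label{eq:drift}
\end{equation}

\emph{Step 6: the martingale.}
Fix $z$ and put $Y_z=\|\varphi_z\|^2$. All moments of $Y_z$ are finite, because the integrand defining $\varphi_z$ is bounded. The process $Y_z$ has drift $m(1-Y_z)$. By Bessel's inequality, its quadratic variation grows at rate at most $2Y_z$. For an integer $k\ge1$, therefore,
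\begin{equation}
\frac{d}{ds}\E Y_z^k\le k(m+k-1)\,\E Y_z^{k-1}-km\,\E Y_z^k .
\end{equation}
Since $Y_z(0)=0$, induction on $k$ gives $\E Y_z^k\le2^k$ at all times for $k\le m$.

Now fix the pair $(z,z')$. By Bessel's inequality again, the real and imaginary parts of $\mathcal M$ are terminal values of martingales with quadratic variation at most $2\int_0^Te^{-2m(T-s)}(Y_z+Y_{z'})\,ds$. For $k\le m$ this has $L^k$ norm at most $4/m$. Equation~\eqref{eq:bdg} gives $\|\mathcal M\|_{2k}^2\le Ck/m$, uniformly in the pair.

Take $k=\lceil b\rceil+1$, so that $2\le k\le m$. On the joint space of paths and pairs, H\"older's inequality and interpolation give
\begin{equation}
\|\mathcal M\|_h^2\le\|h\|_{k/(k-1)}\|\mathcal M\|_{2k}^2
\le\|h\|_1^{1-2/k}\|h\|_2^{2/k}\,\frac{Ck}{m}
\le e^{b/k}\,\frac{Ck}{m}\le\frac{Cb}{m}.
\label{eq:mart}
\end{equation}
Equations~\eqref{eq:split}, \eqref{eq:drift} and~\eqref{eq:mart} combine to $\Phi\le\frac{\sqrt3}{2}\Phi+C(\Delta+\sqrt{b/m})$. Solving for $\Phi$ proves the lemma.
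\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to prove Eq.~\eqref{eq:main}, and we may assume $\eta\le1$. Rotations on $B$ change neither $F_A$ nor $\eta$, so we ignore them. We apply Lemma~\ref{lem:overlap} with $N=n$ and $w_x=2^{n/2}f_x^V$, for which (i) holds.

To check (ii), let $P$ be a Pauli string on $A$ and $\langle P\rangle$ its expectation in $f^V$. The mean $\E_V\langle P\rangle^2$ depends only on the support $I$ of $P$. Call it $\omega_I$. Parseval's identity for the diagonal entries of the reduced state gives
\begin{equation}
\E(\|w_x\|^2-1)^2=\eta=\sum_{I\ne\emptyset}\omega_I .
\end{equation}
For $i\ne j$, the entries between $x^i$ and $x^j$ come from the strings that equal $\sigma^x$ or $\sigma^y$ at $i$ and at $j$ and are diagonal elsewhere. Parseval's identity for those entries gives
\begin{equation}
\E|\ip{w_{x^i}}{w_{x^j}}|^2=4\sum_{I\supseteq\{i,j\}}\omega_I\le4\eta .
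\end{equation}
So (ii) holds with $\theta=4\eta$ for every $J\subseteq A$.

For each $V$, take an optimal table in Eq.~\eqref{eq:FA}. Let $\mu_i$ be the fraction of strings with $i(x)=i$, and let $\sigma_i$ be the mean of $|\hat w_x\rangle\langle\hat w_x|$ over those strings. Empty classes are omitted. Then
\begin{equation}
F_A(M)=\E_x|\ip{c_{i(x)}}{w_x}|^2
\le\sum_i\mu_i\|\sigma_i\|+\E_x\bigl|\|w_x\|^2-1\bigr|
\le\Bigl(\sum_i\mu_i\tr\sigma_i^2\Bigr)^{1/2}+\E_x\bigl|\|w_x\|^2-1\bigr| .
\end{equation}
Let $\nu$ be the law of two independent uniform strings, and put $h(x,x')=\mathbf 1[i(x)=i(x')]/\mu_{i(x)}$. Both conditional means of $h$ equal $1$, and $\E_\nu h^2\le M\le e^b$. Moreover $\sum_i\mu_i\tr\sigma_i^2=\E_\nu[h|q_{xx'}|^2]$. For every $m\le n$, Lemma~\ref{lem:overlap} and Jensen's inequality give
\begin{equation}
\E_VF_A(M)\le C\sqrt{m\eta+b/m}+\sqrt\eta .
\end{equation}
Choose $m=\min\{n,\lceil\sqrt{b/\eta}\,\rceil\}$, with $m=n$ if $\eta=0$. The right side is then at most $C[(b/n)^{1/2}+(b\eta)^{1/4}]$. Since $F_A\le1$, Eq.~\eqref{eq:main} follows.
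\end{proof}

For repeated exchanges we need fourth moments of individual amplitudes. From now on $z=(x,y)$, $N=2n$, $\psi_z=2^nf^V(z)$ and $\tau=\zeta+1/n$. Averaging over single-qubit rotations gives $\E_V\psi_z\overline\psi_{z'}=\delta_{zz'}$. Ref.~\cite{HHRH} observed, for random circuits, that the collision probability controls the other two-copy moments. The next lemma is a version of this idea for a fixed state.

\begin{lemma}[Fourth moments]\label{lem:wick}
If the strings $z_1,z_2,z_3,z_4$ all agree outside a set of $d$ bits, then
\begin{equation}
\bigl|\E_V\,\psi_{z_1}\psi_{z_2}\overline\psi_{z_3}\overline\psi_{z_4}-\delta_{z_1z_3}\delta_{z_2z_4}-\delta_{z_1z_4}\delta_{z_2z_3}\bigr|\le2^{d+3}\tau .
\label{eq:wick}
\end{equation}
Moreover $Z\ge2-4/n$ and $\eta\le33\tau$.
\end{lemma}

\begin{proof}
Let $\mathsf S$ swap two copies of a qubit. Averaging an operator $O$ over conjugation by $U\otimes U$ gives $[(2\alpha-\beta)1+(2\beta-\alpha)\mathsf S]/6$, where $\alpha=\tr O$ and $\beta=\tr\mathsf SO$. Apply this to $|z_3z_4\rangle\langle z_1z_2|$ at each site $j$. There $\alpha_j$ is the indicator that $z_1=z_3$ and $z_2=z_4$ at bit $j$, and $\beta_j$ is the indicator that $z_1=z_4$ and $z_2=z_3$ at bit $j$. Let $\rho_I$ be the reduced state of $f$ on a set $I$ of qubits. The fourth moment equals
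\begin{equation}
\Bigl(\frac23\Bigr)^{N}\sum_I\kappa_I\tr\rho_I^2,\qquad
\kappa_I=\prod_{j\notin I}(2\alpha_j-\beta_j)\prod_{j\in I}(2\beta_j-\alpha_j),\qquad|\kappa_I|\le2^d .
\end{equation}
Write $\tr\rho_I^2=2^{-|I|}+2^{-(N-|I|)}+e_I$. The first two terms contribute exactly $\prod_j\alpha_j$ and $\prod_j\beta_j$, which are the two products of Kronecker symbols in Eq.~\eqref{eq:wick}. Taking four equal strings shows that $(2/3)^N\sum_Ie_I=Z-2$.

Since $f$ is pure, $\tr\rho_I^2\ge2^{-\min\{|I|,N-|I|\}}$, and so $e_I\ge-2^{-n}$. The negative terms of $(2/3)^N\sum_Ie_I$ therefore have total size at most $(8/9)^n\le4/n$. It follows that $Z\ge2-4/n$ and that $(2/3)^N\sum_I|e_I|\le\zeta+8/n\le8\tau$. This proves Eq.~\eqref{eq:wick}.

Finally, $2^nP_V(x)=\E_y\,n^{-1}\sum_{l\in B}|\psi_{z^l}|^2$. Jensen's inequality and Eq.~\eqref{eq:wick} with $d=2$ give
\begin{equation}
1+\eta\le\frac1{n^2}\sum_{l,l'\in B}\E\,|\psi_{z^l}|^2|\psi_{z^{l'}}|^2\le1+\frac1n+32\tau .
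\end{equation}
Hence $\eta\le33\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We may assume $b\tau\le1/16$, since otherwise the claim is trivial. In particular $n\ge16$. Put
\begin{equation}
r=\lfloor n/2\rfloor,\qquad m=\lceil\sqrt{b/\tau}\,\rceil\le n/2,\qquad k=\lceil(b\tau)^{-1/8}\rceil .
\end{equation}
We will sample a $k\times k$ submatrix from a cell of the optimal partition and show that its operator norm is small compared with $k$.

\emph{Step 1: sampling a submatrix.}
Let $f^V_{\mathcal R}$ be the submatrix of $f^V$ on a rectangle $\mathcal R$. By Cauchy--Schwarz, a wavefunction that is a product on each cell of a partition has fidelity at most $\sum_{\mathcal R}\|f^V_{\mathcal R}\|^2$. For each $V$, choose a partition into at most $M$ rectangles that maximizes this sum.

Draw a cell $\mathcal R=X'\times Y'$ with probability $\mu(\mathcal R)=|X'||Y'|/4^n$. Then draw $x_1,\dots,x_k\in X'$ and $y_1,\dots,y_k\in Y'$ independently and uniformly. Put $z_{ac}=(x_a,y_c)$ and $\Psi_{ac}=\psi_{z_{ac}}$. For every $V$, each $z_{ac}$ is uniform on $\{0,1\}^{N}$.

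Condition on $V$ and $\mathcal R$, and put $\sigma=\|f^V_{\mathcal R}\|/\sqrt{\mu(\mathcal R)}$. The top singular vectors give functions $u$ on $X'$ and $v$ on $Y'$, each of mean square one, with $\E\,u(x)\psi_{(x,y)}v(y)=\sigma$. Hence
\begin{equation}
k^2\sigma=\E\sum_{a,c}u(x_a)\Psi_{ac}v(y_c)
\le\bigl(\E\|\Psi\|^2\bigr)^{1/2}\Bigl(\E\sum_a|u(x_a)|^2\sum_c|v(y_c)|^2\Bigr)^{1/2}
=k\bigl(\E\|\Psi\|^2\bigr)^{1/2}.
\end{equation}
Squaring and averaging over $\mathcal R$ and $V$ gives
\begin{equation}
\E_VF_\leftrightarrow(M)\le\E\,\xi^2,\qquad \xi=\|\Psi\|/k .
\label{eq:sample}
\end{equation}

\emph{Step 2: different entries have nearly orthogonal gradients.}
Fix a set $L\subset B$ of $r$ qubits, and define
\begin{equation}
w_z=\frac1{\sqrt r}\sum_{l\in L}\psi_{z^l}\,|l,z_l\rangle\ \in\ \C^{L\times\{0,1\}} .
\end{equation}
Let $J$ be any set of $m$ qubits disjoint from $L$. Condition (i) of Lemma~\ref{lem:overlap} holds, because rotations on $J$ do not touch the bits in $L$. For $i,j\in J$, the overlap $\ip{w_{z^i}}{w_{z^j}}=r^{-1}\sum_l\overline\psi_{z^{il}}\psi_{z^{jl}}$ has mean $\delta_{ij}$. Lemma~\ref{lem:wick} with $d=4$ gives
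\begin{equation}
\E|\ip{w_{z^i}}{w_{z^j}}|^2=\frac1{r^2}\sum_{l,l'}\E\,\psi_{z^{jl}}\psi_{z^{il'}}\overline\psi_{z^{il}}\overline\psi_{z^{jl'}}\le\delta_{ij}+\frac1r+128\tau .
\end{equation}
So (ii) holds with $\theta=C\tau$.

Consider two different positions $(a,c)\ne(a',c')$. Let $\nu$ resample $x$ if $a\ne a'$, and resample $y$ if $c\ne c'$. Take $J\subset A$ if $a\ne a'$, and $J\subseteq B\setminus L$ otherwise. Let $h$ be the density of $(z_{ac},z_{a'c'})$ relative to $\nu$. It vanishes unless both strings lie in the same cell $X'\times Y'$. There it equals $2^n/|X'|$, $2^n/|Y'|$ or $1/\mu(\mathcal R)$, according to whether $x$, $y$ or both are resampled. In each case $h\le1/\mu(\mathcal R)$, so $\E_\nu h^2\le M$. Both marginals are uniform, so $h$ is admissible. For each of these three laws $\nu$, Lemma~\ref{lem:overlap} gives
\begin{equation}
\E_V\max_{h\ \mathrm{admissible}}\E_\nu\bigl[h\,|\ip{\hat w_{z'}}{\hat w_z}|^2\bigr]\le C\sqrt{b\tau}.
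\label{eq:grad}
\end{equation}

\emph{Step 3: moving the basis on $L$.}
Run the process of Step 2 of Lemma~\ref{lem:overlap} on the qubits of $L$, starting from a Haar-random basis. Use $V(T)$ as the basis in Step 1, with $T$ so large that $e^{-rT}\le\tau$. Write $w\cdot d\vec W=\sum_{l,\alpha}w(l,\alpha)\,dW_{l,\alpha}$. Equation~\eqref{eq:sde} becomes
\begin{equation}
d\psi_z=\sqrt r\,w_z\cdot d\vec W-\frac r2\,\psi_z\,ds .
\end{equation}
Define
\begin{equation}
\tilde\psi_z=\sqrt r\int_0^Te^{-r(T-s)/2}\,\hat w_z(s)\cdot d\vec W,\qquad\tilde\Psi_{ac}=\tilde\psi_{z_{ac}} .
\end{equation}
By Eq.~\eqref{eq:cov} and the It\^o isometry, for uniform $z$,
\begin{equation}
\E|\psi_z(T)-\tilde\psi_z|^2\le e^{-rT}+\E\|w_z-\hat w_z\|^2\le C\tau .
\end{equation}

Let $\mathbb Q$ be the joint law of the path and the sample of Step 1. Let $\mathbb P$ be the law with the same path distribution in which all $x_a,y_c$ are independent and uniform on $\{0,1\}^n$. Under $\mathbb Q$, each $z_{ac}$ is uniform given the path, so
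\begin{equation}
\E_{\mathbb Q}\|\Psi-\tilde\Psi\|_F^2\le Ck^2\tau .
\label{eq:tilde}
\end{equation}
On samples drawn from the cell $\mathcal R$, the density $d\mathbb Q/d\mathbb P$ equals $\mu(\mathcal R)^{1-k}$. The relative entropy is therefore
\begin{equation}
D(\mathbb Q\|\mathbb P)=(k-1)\,\E\sum_{\mathcal R}\mu(\mathcal R)\ln\frac1{\mu(\mathcal R)}\le kb .
\label{eq:KL}
\end{equation}

Let $H(s)$ be the Gram matrix of the $k^2$ unit vectors $\hat w_{z_{ac}}(s)$, and put
\begin{equation}
\Lambda=\int_0^Tre^{-r(T-s)}\|H(s)\|\,ds .
\end{equation}
The pair densities of Step 2 are admissible for every path, and $V(s)$ is Haar random. Hence Eq.~\eqref{eq:grad} applies at each time $s$. It gives $\E_{\mathbb Q}\|H(s)-1\|_F^2\le Ck^4\sqrt{b\tau}\le C$, and so
\begin{equation}
\E_{\mathbb Q}\Lambda\le C .
\label{eq:Lambda}
\end{equation}

\emph{Step 4: the operator norm.}
Work first under $\mathbb P$, with the sample fixed. For unit vectors $u,v\in\C^k$, the quantity $X_{uv}=\operatorname{Re}\sum_{a,c}u_a\tilde\Psi_{ac}v_c$ is the terminal value of a continuous martingale. Its quadratic variation is at most $\Lambda$, by Eq.~\eqref{eq:cov} and the bound $\|\sum_{a,c}u_av_c\hat w_{z_{ac}}\|^2\le\|H\|$. The exponential supermartingale gives $\E_{\mathbb P}\exp(\lambda X_{uv}-\lambda^2\Lambda/2)\le1$ for every $\lambda>0$.

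The unit sphere of $\C^k$ has a $1/4$-net of at most $9^{2k}$ points, and $\|\tilde\Psi\|\le2\max X_{uv}$ over $u,v$ in this net. Thus
\begin{equation}
\E_{\mathbb P}\exp\bigl(\lambda\|\tilde\Psi\|/2-\lambda^2\Lambda/2\bigr)\le9^{4k}\le e^{9k}.
\end{equation}
Now use the entropy inequality $\E_{\mathbb Q}X\le D(\mathbb Q\|\mathbb P)+\ln\E_{\mathbb P}e^X$, together with Eqs.~\eqref{eq:KL} and~\eqref{eq:Lambda}. It gives $\E_{\mathbb Q}\|\tilde\Psi\|\le C\lambda+20kb/\lambda$. Taking $\lambda=\sqrt{kb}$ and using Eq.~\eqref{eq:tilde}, we find
\begin{equation}
\E_{\mathbb Q}\,\xi\le C\sqrt{b/k}+C\sqrt\tau\le C\,(b^9\tau)^{1/16}.
\end{equation}
Finally $\xi^2\le k^{-2}\sum_{a,c}|\Psi_{ac}|^2$, so Jensen's inequality gives $\E_{\mathbb Q}\,\xi^4\le Z\le3$. By H\"older's inequality,
\begin{equation}
\E_{\mathbb Q}\,\xi^2\le(\E_{\mathbb Q}\,\xi)^{2/3}(\E_{\mathbb Q}\,\xi^4)^{1/3}\le C\,(b^9\tau)^{1/24}.
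\end{equation}
With Eq.~\eqref{eq:sample}, this proves the theorem.
\end{proof}

\end{document}
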